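\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,mathtools,hyperref,parskip}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\sK}{\mathsf{K}}
\newcommand{\sR}{\mathsf{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Var}{\operatorname{Var}}

\title{The Anchored Leapfrog Integrator:\\ Within-Orbit Mass Matrix Adaptation without Dead Ends}
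\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The WALNUTS sampler lets the leapfrog step size vary along a Hamiltonian orbit. Its orbits can be cut short by failed reversibility checks, and its mass matrix stays constant. We remove both restrictions. For any measurable rule that assigns a mass matrix to each position, we construct an explicit, globally invertible, time-reversible integrator. It never differentiates the rule, solves no nonlinear equation, and needs no reversibility check. After a Metropolis correction it samples the target exactly. When the potential and the rule vary slowly in the local metric, we prove that an orbit of $O(d^{1/4})$ steps is as effective, in the sense of Dirichlet forms, as the corresponding Riemannian Langevin diffusion run for unit time. This result requires no convexity and does not depend on the range of scales in the target. It leads to an exponential separation on Neal's funnel with log-variance of standard deviation $\tau$. With the identity or the inverse covariance as mass matrix, every energy-controlled leapfrog sampler needs $e^{\tau/7}/\mathrm{poly}(\tau,d)$ steps, whatever its step sizes and stopping rule. With the diagonal of the Hessian as local mass matrix, the new sampler mixes from the same warm start in $O(\tau^2d^{5/4})$ steps once $d\ge 7+\log\tau$.
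\end{abstract}

\section{Introduction \& Motivation}

\paragraph{Hamiltonian Monte Carlo and Local Adaptivity}

Hamiltonian Monte Carlo (HMC) \cite{Duane} samples a density $\mu\propto e^{-U}$ on $\R^d$ by integrating Hamilton's equations with the leapfrog method. It has three tuning parameters: the integration time, the step size, and the mass matrix. When the scales of the target change from place to place, all three should depend on the current state. The No-U-Turn Sampler (NUTS) \cite{NUTS} achieves this for the integration time. WALNUTS, introduced by Bou-Rabee, Carpenter, Kleppe and Liu \cite{WALNUTS}, achieves it for the step size by refining each interval of an orbit until the energy error is acceptable.

\paragraph{The Limitations of Step Size Adaptation}

Two difficulties remain. First, the refinement chosen going forward may be one that the reversed orbit would never choose. All later states then get weight zero, and the orbit has reached a \emph{dead end}. Tran, Kleppe and Bou-Rabee \cite{TKB} find that dead ends can affect most orbits. They design error criteria that make dead ends rarer, and note that no exactly reversible controller is at hand.

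Second, a step size is a single number, so it cannot correct a local condition number that changes along the orbit. A position-dependent mass matrix that keeps the simplicity of leapfrog is the first direction for future work listed in \cite{WALNUTS}. The established approach, Riemannian HMC \cite{GC}, differentiates the mass matrix and solves nonlinear equations at every step. Exactness then requires a reversibility check of its own \cite{LSS}.

\paragraph{Introducing the Anchored Leapfrog Integrator}

Write the inverse mass matrix as $B(\theta)B(\theta)^\top$. The difficult operation is the drift $\dot\theta=B(\theta)v$. Its Euler step has no explicit inverse, and its Jacobian involves derivatives of $B$. We evaluate $B$ instead at an \emph{anchor}, an auxiliary point near the predicted midpoint of the step. For a fixed anchor the drift is a translation, which is trivial to invert.

The offset of the anchor from the predicted midpoint is a Gaussian vector $\xi$, which we call the \emph{probe}. We carry the probe along the orbit as a dynamical variable. It takes up exactly the volume that the drift compresses. In doing so it gains or loses energy, and one finite difference of $B$ gives the force that balances this exchange.

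\paragraph{Main Contributions}

\begin{itemize}
\item \textbf{Exact local adaptation without dead ends.} For every $C^1$ potential and every measurable $B$, the anchored leapfrog step is an explicit, time-reversible bijection with an explicit, positive Jacobian. The resulting sampler, \emph{anchored HMC}, is reversible with respect to $\mu$ (Theorem~\ref{thm:rev}). Local step size adaptation is the case of scalar $B$.

\item \textbf{The $d^{1/4}$ rate for position-dependent mass matrices.} Under a local, affine-invariant regularity condition, a transition of $O(d^{1/4})$ steps has a Dirichlet form at least a constant multiple of that of the Riemannian Langevin diffusion run for unit mean time (Theorem~\ref{thm:main}). The condition may fail on a set of small probability, at the price of an explicit remainder. If it holds everywhere, the sampler inherits the spectral gap of the diffusion (Corollary~\ref{cor:gap}). To our knowledge this is the first guarantee at this rate for a sampler with a general position-dependent mass matrix.

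\item \textbf{An exponential separation on Neal's funnel.} The slow mixing of WALNUTS on the funnel is tentatively attributed in \cite{WALNUTS} to the U-turn criterion. We prove that, with the usual constant mass matrices, no stopping rule and no energy-controlled step size rule avoids a cost exponential in the depth of the funnel (Theorem~\ref{thm:lower}). Anchored HMC has polynomial cost using only the diagonal of the Hessian, with no reparameterization (Theorem~\ref{thm:upper}).
\end{itemize}

\paragraph{Tuning Considerations}

The user supplies the rule $B$, a step size, and a mean orbit length. Exactness holds for all choices. Our mixing results use a geometrically distributed orbit length, and we do not analyze U-turn stopping for the new integrator. The paper is theoretical, and its constants are not optimized.

\paragraph{Related Work}

Treating tuning parameters as auxiliary variables is the principle of Gibbs self-tuning \cite{GIST}, and the anchor is such a variable. Explicit reversible integrators that carry a scalar step size variable along the orbit go back to \cite{HL,HS}. Explicit methods for variable metrics include Lagrangian Monte Carlo \cite{Lan} and integrators on a doubled phase space \cite{Tao}, both of which differentiate the metric. Other methods use a hierarchical or coordinatewise structure \cite{ZS,KVW,Luu}.

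Our dynamics is a deterministic extension of the system $\dot\theta=Bv$, $\dot v=-B^\top\nabla U+\dv B^\top$ used by Leimkuhler, Matthews and Weare \cite{LMW}. The force exerted by the probe is a Hutchinson estimate \cite{Hutch} of the divergence, computed by a random finite difference as in Brownian dynamics \cite{Delong}. Metropolized schemes that avoid this divergence are known for overdamped diffusions \cite{BDV}. The new step here is to evolve the probe so that energy and volume are conserved, and to realize this evolution by an explicit bijection. The Metropolis step with momentum flip and Jacobian follows \cite{Horowitz,FSS}, and the random orbit length follows \cite{RHMC}.

For constant mass matrices, the $d^{1/4}$ rate was identified in \cite{Beskos}. Mixing bounds at this rate are known for Metropolized HMC under a third-derivative condition \cite{CGJ}, for NUTS on the standard Gaussian \cite{BO}, and for the proximal bouncy particle sampler \cite{CCLZ}. These bounds depend on global smoothness constants. Bounds free of the condition number are known for implicitly discretized Riemannian HMC on polytopes \cite{KLSV}. Our proof uses a test function linear in velocity together with Bochner's identity, an idea from $L^2$ hypocoercivity \cite{DMS,LW,EL}. The difficulty of funnels for constant mass matrices is discussed heuristically and numerically in \cite{BG}.

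\paragraph{Organization of Paper}

Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:algo} defines the sampler and proves reversibility. Section~\ref{sec:mixing} compares it with the Riemannian Langevin diffusion. Section~\ref{sec:funnel} proves the two bounds for Neal's funnel, and Section~\ref{sec:conclusion} lists open questions.

\section{Preliminaries}\label{sec:prelim}

Throughout, $\mu\propto e^{-U}$ is a probability measure on $\R^d$ with $U\in C^1$. We write $|\cdot|$ for the Euclidean norm of vectors and the operator norm of matrices and multilinear maps, and $|\cdot|_F$ for the Frobenius norm. The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2$ of the probability measure at hand. The constants $c,C$, and those implicit in $\lesssim$ and $O(\cdot)$, are absolute.

\subsection{Metropolized Involutions}\label{sec:inv}

We use the following standard fact \cite{Tierney}. Let $\pi$ be a probability measure, $\iota$ a measurable involution, and $\Delta$ a real measurable function with $\Delta\circ\iota=-\Delta$ and
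\[
\int F(\iota z)\,e^{-\Delta(z)}\,\pi(dz)=\int F\,d\pi\qquad\text{for all measurable }F\ge0 .
\]
Then the kernel that moves from $z$ to $\iota z$ with probability $\min(1,e^{-\Delta(z)})$, and otherwise stays at $z$, is reversible with respect to $\pi$.

\subsection{Frames and the Riemannian Langevin Diffusion}\label{sec:frames}

A \emph{frame} is a measurable map $B$ from $\R^d$ to the invertible $d\times d$ matrices. It represents the local mass matrix $(B(\theta)B(\theta)^\top)^{-1}$.

Suppose that $U$ and $B$ are smooth, and write $\dv_\mu Z=\dv Z-\nabla U\cdot Z$. The Riemannian Langevin diffusion has generator and Dirichlet form
\[
L\varphi=\dv_\mu(BB^\top\nabla\varphi),\qquad \cD(\varphi)=\int|B^\top\nabla\varphi|^2\,d\mu ,
\]
where $\varphi$ ranges over the functions in $L^2(\mu)\cap H^1_{\mathrm{loc}}$ with $\cD(\varphi)<\infty$. Its Poincar\'e constant $C_B\in(0,\infty]$ is the best constant in $\Var_\mu(\varphi)\le C_B\cD(\varphi)$. Our benchmark is
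\begin{equation}\label{eq:K}
\cK(f)=\min_\varphi\big\{\|f-\varphi\|^2+\cD(\varphi)\big\},\qquad f\in L^2(\mu).
\end{equation}
This is the Dirichlet form of $(I-L)^{-1}$, that is, of the diffusion run for an exponential time of mean one. It is a continuous quadratic form on $L^2(\mu)$. By the Euler--Lagrange equation, the minimizer $\varphi$ and the residual $\psi=f-\varphi$ satisfy
\begin{equation}\label{eq:EL}
\psi=-L\varphi,\qquad \cK(f)=\|\psi\|^2+\cD(\varphi)=\langle f,\psi\rangle .
\end{equation}
If $f$ is smooth, then so is $\varphi$, by interior elliptic regularity.

\section{Anchored HMC}\label{sec:algo}

The state is $z=(\theta,v,\xi)\in\R^{3d}$, consisting of a position, a velocity, and a probe. The extended target is
\[
\pi=\mu\otimes\N(0,I)\otimes\N(0,I)\propto e^{-H},\qquad H(z)=U(\theta)+\tfrac12|v|^2+\tfrac12|\xi|^2 .
\]
We use two sign changes, $\cF(\theta,v,\xi)=(\theta,-v,-\xi)$ and $\sR(\theta,v,\xi)=(\theta,v,-\xi)$.

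\subsection{Idealized Case: The Exact Flow}

For a smooth frame and $y\in\R^d$, let
\[
\Gamma(y)=B(\theta)^{-1}\,\nabla B(\theta)[B(\theta)y].
\]
This matrix is the relative rate of change of the frame in the direction $B(\theta)y$. The integrator will approximate the flow of the vector field $X$ given by
\begin{equation}\label{eq:X}
\dot\theta=Bv,\qquad \dot v=-B^\top\nabla U+\Gamma(\xi)^\top\xi,\qquad \dot\xi=-\Gamma(\xi)v .
\end{equation}
We write $Xg$ for the derivative of a function $g$ along $X$. Energy is conserved, since
\begin{equation}\label{eq:XH}
XH=\nabla U\cdot Bv+v\cdot\big(-B^\top\nabla U+\Gamma(\xi)^\top\xi\big)-\xi\cdot\Gamma(\xi)v=0 .
\end{equation}
Volume is conserved too: the divergence of $Bv$ in $\theta$ is the trace of $y\mapsto\Gamma(y)v$, and the divergence of $-\Gamma(\xi)v$ in $\xi$ is its negative.

\subsection{The Anchored Leapfrog Integrator}

Now let $B$ be any frame. For $t\ne0$, the \emph{drift} $\sD_t(\theta,v,\xi)=(\theta',v,\xi')$ is computed in the following order:
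\begin{equation}\label{eq:drift}
\begin{aligned}
m&=\theta+\tfrac t2B(\theta)v &&\text{(midpoint predicted from the start)},\\
a&=m+tB(m)\xi &&\text{(anchor)},\\
\theta'&=\theta+tB(a)v &&\text{(new position)},\\
m'&=\theta'-\tfrac t2B(\theta')v &&\text{(midpoint predicted from the end)},\\
\xi'&=t^{-1}B(m')^{-1}(a-m') &&\text{(offset of the same anchor from $m'$)}.
\end{aligned}
\end{equation}
Substituting the first four lines into the last gives
\begin{equation}\label{eq:xi}
\xi'=B(m')^{-1}\Big[B(m)\xi+\big(\tfrac12B(\theta)+\tfrac12B(\theta')-B(a)\big)v\Big].
\end{equation}
This formula also makes sense at $t=0$, where $\sD_0$ is the identity. The \emph{kick} $\sK_t$ fixes $\theta$ and $\xi$ and adds to $v$ the vector
\begin{equation}\label{eq:kick}
-tB(\theta)^\top\nabla U(\theta)+\tfrac12\Big[B\big(\theta+tB(\theta)\xi\big)-B\big(\theta-tB(\theta)\xi\big)\Big]^\top B(\theta)^{-\top}\xi .
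\end{equation}

\begin{definition}
The \emph{anchored leapfrog step} of size $t\in\R$ is
\[
\Phi_t=(\sR\circ\sD_{t/2}\circ\sR)\circ\sK_t\circ\sD_{t/2}.
\]
Let $J_t(z)$ be the product of the factors $|\det B(m)|/|\det B(m')|$ from its two drifts. The \emph{energy error} of the step is
\[
\Delta_t(z)=H(\Phi_tz)-H(z)-\log J_t(z).
\]
\end{definition}

A step and its energy error require one evaluation of $\nabla U$, one new evaluation of $U$, and ten new evaluations of $B$. The linear algebra costs $O(d)$ for diagonal frames and $O(d^2)$ for triangular ones. For constant $B$ the probe does not move, and $\Phi_t$ is the drift--kick--drift leapfrog step. Note also that $\Phi_t$ and $\Delta_t$ depend on $t$ and $B$ only through $tB$.

\subsection{Pseudocode Implementation}

Fix $h>0$ and $\lambda\in(0,\frac12]$. One transition of anchored HMC from $\theta$ is as follows.
\begin{enumerate}
\item \textbf{Refreshment.} Draw $v,\xi\sim\N(0,I)$ independently and set $z=(\theta,v,\xi)$.
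\item \textbf{Orbit length.} Draw $N\ge0$ with $\Pr[N=k]=\lambda(1-\lambda)^k$.
\item \textbf{Metropolized steps.} Repeat $N$ times: draw $t\sim\mathrm{Unif}(0,h)$, then replace $z$ by $\Phi_tz$ with probability $\alpha_t(z)=\min(1,e^{-\Delta_t(z)})$ and by $\cF z$ otherwise.
\item \textbf{Output.} Return the position of $z$.
\end{enumerate}
Let $Q$ be the Markov operator of one Metropolized step, and $P$ that of the whole transition. We write $\cE(f)=\langle f,(I-P)f\rangle$, and regard functions of $\theta$ as functions of $z$ when convenient.

\subsection{Reversibility of Anchored HMC}

\begin{lemma}\label{lem:exact}
For every frame and every $t\in\R$,
\begin{equation}\label{eq:sym}
\Phi_{-t}=\Phi_t^{-1}=\cF\circ\Phi_t\circ\cF,\qquad \Delta_{-t}\circ\Phi_t=-\Delta_t,\qquad \Delta_t\circ\cF=\Delta_{-t}.
\end{equation}
Moreover, for every $F$ that is nonnegative or $\pi$-integrable,
\begin{equation}\label{eq:cov}
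\int F(\Phi_tz)\,e^{-\Delta_t(z)}\,\pi(dz)=\int F\,d\pi .
\end{equation}
\end{lemma}

\begin{proof}
Assume $t\neq0$, and let $(\theta',v,\xi')=\sD_t(\theta,v,\xi)$. Run \eqref{eq:drift} with step $-t$ from $(\theta',v,-\xi')$. The five lines produce $m'$, $a$, $\theta$, $m$ and $-\xi$, in that order. Thus $\sR\sD_{-t}\sR$ undoes $\sD_t$, with the reciprocal determinant factor. Since this holds for both signs of $t$, it is a two-sided inverse. The increment \eqref{eq:kick} is odd in $t$, so $\sK_{-t}=\sK_t^{-1}$. It follows that $\Phi_{-t}=\Phi_t^{-1}$ and $J_{-t}\circ\Phi_t=1/J_t$.

Changing the signs of $t$, $v$ and $\xi$ together leaves $m,a,\theta',m'$ unchanged and negates $\xi'$. It also negates \eqref{eq:kick}, which is even in $\xi$. Hence $\cF\Phi_t\cF=\Phi_{-t}$ and $J_t\circ\cF=J_{-t}$. This proves \eqref{eq:sym}.

A drift consists of three substitutions. The first, $\xi\mapsto a$, is affine for fixed $(\theta,v)$, with linear part $tB(m)$. The second, $\theta\mapsto\theta'$, is a translation for fixed $(v,a)$. The third, $a\mapsto\xi'$, is affine for fixed $(\theta',v)$, with linear part $(tB(m'))^{-1}$. A kick translates $v$ for fixed $(\theta,\xi)$. By Fubini's theorem, $\int G(\Phi_tz)J_t(z)\,dz=\int G\,dz$ for all measurable $G\geq0$. Taking $G=Fe^{-H}$ gives \eqref{eq:cov}.
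\end{proof}

\begin{theorem}\label{thm:rev}
For every $U\in C^1$, every frame $B$, and all $h$ and $\lambda$, anchored HMC is reversible with respect to $\mu$. Every step, from every state, has positive acceptance probability.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:exact}, the pair $\iota=\cF\Phi_t$, $\Delta=\Delta_t$ satisfies the conditions of Section~\ref{sec:inv}. A step of $Q$ is a mixture over $t$ of the resulting reversible moves, followed by $\cF$. So $Q$ preserves $\pi$, and its adjoint is $Q^*=\cF Q\cF$, where $\cF$ acts on functions by composition. Functions of $\theta$ are fixed by $\cF$. Hence $\langle f_1,Q^kf_2\rangle=\langle Q^kf_1,f_2\rangle$ for such functions, and averaging over $k$ shows that $P$ is self-adjoint. The last claim holds because $\Delta_t$ is finite everywhere.
\end{proof}

\section{Mixing of Anchored HMC}\label{sec:mixing}

In this section $U$ and $B$ are smooth. Their derivatives enter only the analysis.

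\subsection{Regular Points}

A typical velocity has length about $\sqrt d$. In unit time, an orbit therefore travels a distance of about $\sqrt d$ as measured in the frame. We ask that over this distance the frame change by $O(1)$ and the potential by $O(d)$. It is convenient to replace $d$ by any number $n\ge d$.

\begin{definition}\label{def:reg}
A point $\theta_0$ is \emph{$n$-regular} if the derivatives of orders $1,\dots,6$ of
\[
\bar U(y)=\tfrac1n\,U\big(\theta_0+\sqrt n\,B(\theta_0)y\big),\qquad
\bar B(y)=B(\theta_0)^{-1}B\big(\theta_0+\sqrt n\,B(\theta_0)y\big)
\]
have operator norm at most $1$ on the ball $|y|\le1$.
\end{definition}

The definition is invariant under affine changes of variables, and it allows the size and condition number of $B$ to be unbounded over $\R^d$. The bound $1$ is a normalization. If the derivatives are at most $K\geq 1$ on $|y|\le1/K$, then $\theta_0$ is $n$-regular for the frame $B/K$, and this change amounts to dividing the step size by $K$.

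For example, consider the Student target $U=\frac{d+\nu}2\log(1+|\theta|^2)$ with $n\ge d+\nu$. Every point is $n$-regular for $B=\beta\sqrt{(1+|\theta|^2)/n}\,I$, where $\beta$ is a small absolute constant.

At an $n$-regular point, the definition gives
\begin{equation}\label{eq:reg}
|\Gamma(y)|\le|y|/\sqrt n,\qquad |B^\top\nabla^2U\,B|\le1 .
\end{equation}

\subsection{From One Step to a Whole Orbit}

The first lemma bounds $\cE$ from below using only the action of a single step on a test function. Let $z\sim\pi$, and let $z'$, with position $\theta'$, be the result of one step of $Q$.

\begin{lemma}\label{lem:orbit}
The operator $P$ is positive semidefinite. If $f\in L^2(\mu)$, and $g\in L^2(\pi)$ satisfies $g\circ\cF=-g$, then
\begin{gather}
\E\big(f(\theta')-f(\theta)\big)^2\le8\,\cE(f),\label{eq:onestep}\\
\langle f,(Q-I)g\rangle=-\langle g,(Q-I)f\rangle,\label{eq:skew}\\
|\langle f,(Q-I)g\rangle|\le\big(2\lambda\|g\|+\|(Q-I)g\|\big)\sqrt{\cE(f)} .\label{eq:dual}
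\end{gather}
\end{lemma}

\begin{proof}
Put $u=\sum_{k\geq0}\lambda(1-\lambda)^kQ^kf$, $r=f-u$, and $\lambda'=\lambda/(1-\lambda)\le2\lambda$. Then $Pf=\E[u\mid\theta]$ and $(I-Q)u=\lambda'r$. Therefore
\[
\langle u,r\rangle=\frac{\E(u(z')-u(z))^2}{2\lambda'}\ge0,\qquad
\langle f,Pf\rangle=\|u\|^2+\langle u,r\rangle,\qquad
\cE(f)=\|r\|^2+\langle u,r\rangle .
\]
This proves positivity. It also gives $\E(f(\theta')-f(\theta))^2\le4\lambda'\langle u,r\rangle+8\|r\|^2\le8\cE(f)$.

The identity $Q^*=\cF Q\cF$ yields \eqref{eq:skew} and $\|(Q^*-I)g\|=\|(Q-I)g\|$. Finally,
\[
\langle g,(I-Q)f\rangle=\lambda'\langle g,r\rangle+\langle(I-Q^*)g,r\rangle,
\]
and \eqref{eq:dual} follows from $\|r\|^2\le\cE(f)$.
\end{proof}

\subsection{Local Error of the Integrator}

Around an $n$-regular point $\theta_0$ we use the \emph{scaled coordinates} $(y,v/\sqrt n,\xi/\sqrt n)$, where $\theta=\theta_0+\sqrt nB(\theta_0)y$. Define, independently of any coordinates,
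\[
q(z)=\frac1{6n}\,\partial_t^3\Delta_t(z)\Big|_{t=0},\qquad \Omega=\{z:\ |v|,|\xi|\le3\sqrt n\}.
\]

\begin{lemma}\label{lem:local}
We have $q\circ\cF=-q$. There is an absolute $c_0>0$ such that the following holds in the scaled coordinates around any $n$-regular point. On the set $\Omega\cap\{|y|\le c_0\}$, the function $q$ is $C$-Lipschitz, and for $|t|\le c_0$,
\begin{gather}
\Phi_tz-z=O(|t|),\qquad \partial_t\Phi_tz-X(\Phi_tz)=O(t^2),\label{eq:defect}\\
\Delta_t(z)=\tfrac12nt^3\big(q(z)+q(\Phi_tz)\big)+O(n|t|^5).\label{eq:energy}
\end{gather}
\end{lemma}

\begin{proof}
The first claim follows from $\Delta_t\circ\cF=\Delta_{-t}$.

Substitution in \eqref{eq:drift} and \eqref{eq:kick} shows that, in scaled coordinates, $\Phi_t$ is the anchored leapfrog step for $(\bar U,\bar B)$, and $H/n$ is the corresponding energy. On $|y|\le\frac12$ we have $|\bar B-I|\le\frac12$, so $\bar B^{-1}$ and its derivatives up to order six are $O(1)$. The same is true of the derivatives of $n^{-1}\log|\det\bar B|$, because $|\tr A|\le n|A|$ for every $d\times d$ matrix $A$.

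Suppose that $|y|\le\frac14$, that $|v|,|\xi|\le4\sqrt n$, and that $|t|$ is below a small absolute constant. Then all evaluation points of the step lie in $|y|\le\frac12$. With \eqref{eq:xi} in place of the last line of \eqref{eq:drift}, the step is built from the functions above by a fixed number of sums, products, transposes and compositions. So all derivatives of $\Phi_tz$ and $\Delta_t(z)/n$ in $(t,z)$ of orders one to five are $O(1)$ in operator norm. Choose $c_0$ so small that $\Phi_t$ maps the set in the statement into this larger set.

We next differentiate a drift at $t=0$. There $\dot m=\dot m'=\frac12Bv$, $\dot a=\frac12Bv+B\xi$ and $\dot\theta'=Bv$. So the determinant factor has zero derivative, and \eqref{eq:xi} gives $\dot\xi'=-\Gamma(\xi)v$. Conjugating by $\sR$ gives the same vector field. The derivative of the kick is the middle component of \eqref{eq:X}. Hence $\partial_t\Phi_t|_{t=0}=X$, and $\partial_t\Delta_t|_{t=0}=0$ by \eqref{eq:XH}. Expanding $\Phi_{-t}\circ\Phi_t=\mathrm{id}$ to second order gives $\partial_t^2\Phi_t|_{t=0}=(\nabla X)X$. Taylor's theorem now yields \eqref{eq:defect}.

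Write $\Delta_t/n=t^2q_2+t^3q+t^4q_4+O(|t|^5)$, where the coefficients are $C$-Lipschitz. The identity $\Delta_t=-\Delta_{-t}\circ\Phi_t$ forces $q_2=0$. It then gives
\[
\frac{2\Delta_t}n=\frac{\Delta_t-\Delta_{-t}\circ\Phi_t}{n}=t^3(q+q\circ\Phi_t)+t^4(q_4-q_4\circ\Phi_t)+O(|t|^5).
\]
Since $q_4-q_4\circ\Phi_t=O(|t|)$, this proves \eqref{eq:energy}.
\end{proof}

\subsection{Typical Steps}

Call $\chi\in C_c^\infty(\R^d;[0,1])$ an \emph{admissible cutoff} if $|B^\top\nabla\chi|\le1$ and every point with $\chi>0$ is $n$-regular. Fix such a cutoff, and set
\[
h=\lambda=\sigma n^{-1/4},\qquad\text{so that}\qquad \sqrt n\,h^2=\sigma^2 .
\]
Here $\sigma$ is a small absolute constant to be chosen last, and no implicit constant below depends on it. We assume $n\ge n_0$, where $n_0$ is large in terms of $\sigma$. In particular, we may assume $h\le\sigma^2$.

Write $z_t=(\theta_t,v_t,\xi_t)=\Phi_tz$. The curve $t\mapsto z_t$ is traced by a single step of growing size. Define the open sets
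\[
\cC=\big\{z:\ \chi(\theta)>0,\ |v|,|\xi|<2\sqrt n,\ |q(z)|<h\big\},\qquad
\cG=\bigcup_{|t|\le h}\Phi_t(\cC).
\]
By \eqref{eq:sym}, if $z\notin\cG$ then $z_t\notin\cC$ for all $|t|\le h$.

\begin{lemma}\label{lem:typical}
Let $z\sim\pi$ and $0\le t\le h$.
\begin{enumerate}
\item[(a)] If $\chi(\theta)>0$, then $\Pr[z\notin\cC\mid\theta]\le h^8$ and $\E[q^4\one_\Omega\mid\theta]\lesssim n^{-2}$.
\item[(b)] If $z\in\cG$, then $z_t\in\Omega$, $nh^3|q(z_t)|\lesssim\sigma^4$, and
\begin{gather*}
|\Delta_t(z)|\lesssim nh^3\big(|q(z)|+|q(z_t)|\big)+\sigma^4h\lesssim\sigma^4,\\
|B(\theta_t)^{-1}\partial_t\theta_t-v_t|+|\partial_tv_t-(Xv)(z_t)|\lesssim\sigma^2 .
\end{gather*}
In particular, $\alpha_t(z)\ge\frac12$.
\item[(c)] For every $F\in L^1(\pi)$, we have $\E[\one_\cG(z)|F(z_t)|]\le2\,\E|F|$ and
\[
\big|\E[\one_\cG(z)F(z_t)]-\E F\big|\lesssim\sigma^4\,\E|F|+\E[\one_{\cC^c}|F|].
\]
\end{enumerate}
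\end{lemma}

\begin{proof}
(a) Fix $\theta$, and compose $q(\theta,\cdot,\cdot)$ with the nearest-point projection onto $\{|v|,|\xi|\le3\sqrt n\}$. By Lemma~\ref{lem:local}, the result is an odd, $Cn^{-1/2}$-Lipschitz function of a standard Gaussian vector. It has mean zero. Gaussian concentration gives the moment bound, and also
\[
\Pr[z\notin\cC\mid\theta]\le2e^{-n/2}+2e^{-cnh^2}.
\]
Since $nh^2=\sigma^2\sqrt n$, this is at most $h^8$ for $n\ge n_0$.

(b) Write $z=\Phi_sz^*$ with $z^*\in\cC$ and $|s|\le h$. In the scaled coordinates around the position of $z^*$, both $z$ and $z_t$ lie within $O(h)$ of $z^*$. Thus they belong to $\Omega\cap\{|y|\le c_0\}$, and $|q(z)|+|q(z_t)|\lesssim h$. The bounds on $\Delta_t$ follow from \eqref{eq:energy}. Undoing the scaling multiplies the $O(h^2)$ error in \eqref{eq:defect} by $O(\sqrt n)$, which gives the second display.

(c) Split the left side of \eqref{eq:cov} over $\cG$ and its complement. On $\cG$, we have $e^{-\Delta_t}=1+O(\sigma^4)$. Off $\cG$, we have $z_t\notin\cC$. By \eqref{eq:cov} applied to $\one_{\cC^c}|F|$, that part is at most $\E[\one_{\cC^c}|F|]$ in absolute value.
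\end{proof}

\subsection{A Test Function Linear in Velocity}

Fix a smooth $f\in L^2(\mu)$. Let $\varphi$ and $\psi$ be as in \eqref{eq:EL}, and abbreviate $\cK=\cK(f)$ and $\cE=\cE(f)$. Define
\[
p=B^\top\nabla\varphi,\qquad w=\chi p,\qquad Z=Bw,\qquad G=(\nabla w)B,\qquad g(z)=v\cdot w(\theta).
\]
Then $\|p\|^2+\|\psi\|^2=\cK$ and $g\circ\cF=-g$. Moreover,
\begin{equation}\label{eq:divZ}
\dv_\mu Z=-\chi\psi+(B^\top\nabla\chi)\cdot p .
\end{equation}

\begin{lemma}\label{lem:test}
We have $\E[Xg\mid\theta]=\dv_\mu Z$. The function $Y=|Xg|+|G^\top v|+|w|+|g|$ satisfies
\[
\|Y\|\lesssim\sqrt\cK,\qquad \|\one_{\cC^c}Y\|\lesssim h^2\sqrt\cK .
\]
\end{lemma}

\begin{proof}
Both $w$ and $G$ vanish where $\chi=0$, so we may use \eqref{eq:reg}. Let $A_1$ and $A_2$ be the matrices of $y\mapsto\Gamma(y)w$ and $y\mapsto\Gamma(y)^\top w$. Their operator norms are at most $|w|/\sqrt n$, so their Frobenius norms are at most $|w|$. With the symmetric matrix $\Sigma=\chi B^\top\nabla^2\varphi\,B$, differentiation gives
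\[
G=\Sigma+A_2+p\,(B^\top\nabla\chi)^\top,\qquad B^{-1}(\nabla Z)B=G+A_1 .
\]
Thus $\nabla Z$ is similar to $\Sigma+A$ for a matrix $A$ with $|A|_F\le3|p|$, and
\[
\tr\big((\nabla Z)^2\big)\ge\tfrac12|\Sigma|_F^2-3|A|_F^2 .
\]
Since $Z$ is smooth and compactly supported, two integrations by parts give Bochner's identity
\[
\int(\dv_\mu Z)^2\,d\mu=\int\Big(\tr\big((\nabla Z)^2\big)+Z^\top\nabla^2U\,Z\Big)\,d\mu .
\]
The left side is $O(\cK)$ by \eqref{eq:divZ}, and $Z^\top\nabla^2U\,Z\ge-|w|^2$. Hence $\int|\Sigma|_F^2\,d\mu\lesssim\cK$, and so $\int|G|_F^2\,d\mu\lesssim\cK$.

By \eqref{eq:X},
\[
Xg=v^\top Gv+\xi^\top A_1\xi-Z\cdot\nabla U .
\]
Its conditional mean is $\tr(G+A_1)-Z\cdot\nabla U=\dv_\mu Z$. The standard moment bounds for Gaussian linear and quadratic forms give
\[
\E[Y^4\mid\theta]^{1/4}\lesssim|\dv_\mu Z|+|G|_F+|w| .
\]
This proves the first bound on $Y$. The second follows from Lemma~\ref{lem:typical}(a) and the Cauchy--Schwarz inequality conditional on $\theta$.
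\end{proof}

Let $S$ be independent of $z$, with density $2(h-s)/h^2$ on $[0,h]$. Write $\E_S$ and $\E_t$ for the averages over $S$ and over $t\sim\mathrm{Unif}(0,h)$. Then $\E_t\int_0^tF(s)\,ds=\frac h2\E_SF(S)$.

\begin{lemma}\label{lem:Qg}
For $0\le t\le h$, we have $\|\one_\cG(g(z_t)-g(z))\|\lesssim h\sqrt\cK$. Moreover,
\[
\Big\|(Q-I)g-\tfrac h2\one_\cG\,\E_S\big[Xg(z_S)\big]\Big\|\lesssim\sigma^2h\sqrt\cK .
\]
In particular, $\|(Q-I)g\|\lesssim h\sqrt\cK$.
\end{lemma}

\begin{proof}
For $z\in\cG$, the chain rule and Lemma~\ref{lem:typical}(b) give
\begin{equation}\label{eq:path}
g(z_t)-g(z)=\int_0^t\Big(Xg(z_s)+O\big(\sigma^2Y(z_s)\big)\Big)\,ds .
\end{equation}
By Lemmas~\ref{lem:typical}(c) and~\ref{lem:test}, $\|\one_\cG Y(z_s)\|\lesssim\sqrt\cK$. The first claim follows.

Since $g\circ\cF=-g$,
\begin{align}
(Q-I)g(z)&=\E_t\big[\alpha_tg(z_t)-(2-\alpha_t)g(z)\big]\label{eq:Q1}\\
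&=\E_t\big[g(z_t)-g(z)\big]-\E_t\big[(1-\alpha_t)(g(z_t)+g(z))\big].\label{eq:Q2}
\end{align}
Off $\cG$, neither $z$ nor $z_t$ lies in $\cC$. Using \eqref{eq:Q1}, the inequality $\alpha_t^2\le e^{-\Delta_t}$, and \eqref{eq:cov}, we get
\[
\|\one_{\cG^c}(Q-I)g\|\le3\|\one_{\cC^c}g\|\lesssim h^2\sqrt\cK\le\sigma^2h\sqrt\cK .
\]
On $\cG$ we use \eqref{eq:Q2}. By \eqref{eq:path}, its first term equals $\frac h2\E_S[Xg(z_S)]$ up to an error of norm $O(\sigma^2h\sqrt\cK)$. For its second term, the inequality $1-\alpha_t\le|\Delta_t|$ and Lemma~\ref{lem:typical}(b) give
\begin{align*}
(1-\alpha_t)|g(z_t)+g(z)|\lesssim{}&nh^3\big(|qg|(z)+|qg|(z_t)\big)\\
&+\sigma^4|g(z_t)-g(z)|+\sigma^4h\big(|g(z)|+|g(z_t)|\big).
\end{align*}
Here each value of $q$ has been paired with the value of $g$ at the same state, at the cost of the term $\sigma^4|g(z_t)-g(z)|$. By Lemma~\ref{lem:typical}(a), $\|\one_\Omega qg\|\lesssim n^{-1/2}\|w\|$. Also $\sqrt n\,h^3=\sigma^2h$. So, by Lemma~\ref{lem:typical}(c) and the first claim, each term has norm $O(\sigma^2h\sqrt\cK)$ on $\cG$.
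\end{proof}

\subsection{Comparison with the Riemannian Langevin Diffusion}

\begin{theorem}\label{thm:main}
There are absolute constants $\sigma\in(0,\frac12]$, $n_0\geq2$ and $C$ with the following property. Let $U$ and $B$ be smooth, let $n\ge\max(d,n_0)$, and let $\chi$ be an admissible cutoff. Then anchored HMC with $h=\lambda=\sigma n^{-1/4}$ satisfies
\[
\cK(f)\le C\Big(\cE(f)+\int_{\{\chi<1\}}f^2\,d\mu\Big)\qquad\text{for all }f\in L^2(\mu).
\]
The expected number of steps per transition is less than $n^{1/4}/\sigma$.
\end{theorem}

\begin{proof}
The expected number of steps is $(1-\lambda)/\lambda$. Both sides of the inequality are continuous in $f$, so we may assume that $f$ is smooth. We claim that
\begin{equation}\label{eq:flux}
\tfrac2h\langle f,(Q-I)g\rangle=\langle f,\dv_\mu Z\rangle+O\big(\sigma^2\cK+\sqrt{\cE\cK}\big).
\end{equation}
We prove this separately for the two parts of $f=\varphi+\psi$, with the same error term.

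\textbf{The part $\varphi$.} By \eqref{eq:skew},
\[
\langle\varphi,(Q-I)g\rangle=-\E\big[\alpha_t(z)\,g(z)\,(\varphi(\theta_t)-\varphi(\theta))\big].
\]
Since $\varphi=f-\psi$, \eqref{eq:onestep} gives $\E(\varphi(\theta')-\varphi(\theta))^2\lesssim\cE+\cK$. By Cauchy--Schwarz and Lemma~\ref{lem:test}, the event $z\notin\cG$ therefore contributes $O(h^2\sqrt\cK\sqrt{\cE+\cK})$. For $z\in\cG$, Lemma~\ref{lem:typical}(b) gives
\begin{equation}\label{eq:phipath}
\varphi(\theta_t)-\varphi(\theta)=\int_0^t\Big(v_s\cdot p(\theta_s)+O\big(\sigma^2|p(\theta_s)|\big)\Big)\,ds .
\end{equation}
By Lemma~\ref{lem:typical}(c), the integrand has norm $O(\sqrt\cK)$ on $\cG$. We replace $\alpha_t$ by $1$, drop the $O(\sigma^2)$ term, and use Lemma~\ref{lem:Qg} to replace $g(z)$ by $g(z_s)$ under the integral. Each of these changes costs $O(\sigma^2h\cK)$. By Lemmas~\ref{lem:typical}(c) and~\ref{lem:test}, what remains is
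\[
-\tfrac h2\,\E\big[\one_\cG\,g(z_S)\,v_S\cdot p(\theta_S)\big]=-\tfrac h2\,\E[(v\cdot w)(v\cdot p)]+O(\sigma^2h\cK).
\]
Finally, $\E[(v\cdot w)(v\cdot p)]=\int Z\cdot\nabla\varphi\,d\mu=-\langle\varphi,\dv_\mu Z\rangle$, as required.

\textbf{The part $\psi$.} By Lemma~\ref{lem:Qg},
\[
\tfrac2h\langle\psi,(Q-I)g\rangle=\E\big[\one_\cG\,\psi(\theta)\,Xg(z_S)\big]+O(\sigma^2\cK).
\]
The density of $S$ is at most $2/h$, and $\alpha_t\ge\frac12$ on $\cG$. So \eqref{eq:onestep} gives
\[
\E\big[\one_\cG\,(f(\theta_S)-f(\theta))^2\big]\le4\,\E\big(f(\theta')-f(\theta)\big)^2\le32\,\cE .
\]
By \eqref{eq:phipath}, $\E[\one_\cG(\varphi(\theta_S)-\varphi(\theta))^2]\lesssim h^2\cK$. We may therefore replace $\psi(\theta)$ by $\psi(\theta_S)$ at a cost of $O(\sqrt{\cE\cK}+h\cK)$. Lemmas~\ref{lem:typical}(c) and~\ref{lem:test} then give
\[
\E\big[\one_\cG\,\psi(\theta_S)\,Xg(z_S)\big]=\E[\psi\,Xg]+O(\sigma^2\cK)=\langle\psi,\dv_\mu Z\rangle+O(\sigma^2\cK).
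\]
This proves \eqref{eq:flux}.

\textbf{Conclusion.} By \eqref{eq:dual} and Lemma~\ref{lem:Qg}, the left side of \eqref{eq:flux} is $O(\sqrt{\cE\cK})$. The gradient of $\chi$ vanishes where $\chi=1$, so \eqref{eq:divZ} and \eqref{eq:EL} give
\[
\langle f,\dv_\mu Z\rangle=-\cK+O\big(\|\one_{\{\chi<1\}}f\|\sqrt\cK\big).
\]
Together these yield
\[
\cK\le C\sigma^2\cK+C\sqrt\cK\,\big(\sqrt\cE+\|\one_{\{\chi<1\}}f\|\big).
\]
Choose $\sigma$ so that $C\sigma^2\le\frac12$, and then choose $n_0$.
\end{proof}

\begin{corollary}\label{cor:gap}
If every point is $n$-regular, then anchored HMC with the parameters of Theorem~\ref{thm:main} has absolute spectral gap at least $c/(1+C_B)$. Its relaxation time thus corresponds to $O((1+C_B)\,n^{1/4})$ evaluations of $U$, $\nabla U$ and $B$.
\end{corollary}

\begin{proof}
Around any point, the compact set $\{|y|\le\frac12\}$ contains the ball of radius $\sqrt n/4$ in the metric $(BB^\top)^{-1}$, because $|\bar B|\le\frac32$ there. So this metric is complete, and for every compact set there is an admissible cutoff equal to one on it. Theorem~\ref{thm:main} and dominated convergence give $\cK\le C\cE$. Also,
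\[
\sqrt{\Var_\mu(f)}\le\|\psi\|+\sqrt{C_B\cD(\varphi)}\le\sqrt{(1+C_B)\,\cK(f)} .
\]
The gap is absolute because $P$ is positive semidefinite.
\end{proof}

\section{Neal's Funnel}\label{sec:funnel}

In this section the position is $\theta=(\omega,x)\in\R\times\R^d$. For $\tau\ge1$, the funnel \cite{Neal} is
\[
\omega\sim\N(0,\tau^2),\qquad x\mid\omega\sim\N(0,e^\omega I_d).
\]
Its potential is
\[
U(\omega,x)=V(\omega)+\tfrac12e^{-\omega}|x|^2,\qquad V(\omega)=\frac{(\omega+\tau^2d/2)^2}{2\tau^2}\ \geq 0 .
\]
Across the bulk of the target, the scale of $x$ varies by a factor exponential in $\tau$.

\subsection{Constant Mass Matrices Need Exponentially Many Steps}

For a constant mass matrix $M$, let $H_M(\theta,\rho)=U(\theta)+\frac12\rho^\top M^{-1}\rho$. The usual leapfrog step of size $t\in\R$ is
\[
\theta'=\theta+tM^{-1}\big(\rho-\tfrac t2\nabla U(\theta)\big),\qquad \rho'=\rho-\tfrac t2\big(\nabla U(\theta)+\nabla U(\theta')\big).
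\]

\begin{definition}
An \emph{energy-controlled leapfrog sampler} with mass matrix $M$ and tolerance $\delta\geq0$ is a $\mu$-invariant Markov chain of the following form. A transition draws $\rho\sim\N(0,M)$ and returns the position reached from $(\theta,\rho)$ by finitely many leapfrog steps. The number and the sizes of the steps may be chosen by any randomized rule, provided that for each $j$ the energy after $j$ steps is at most $H_M(\theta,\rho)+j\delta$. The \emph{cost} of the transition is the number of these steps, or one if there are none.
\end{definition}

The cost ignores all work spent on trial steps and discarded parts of an orbit. The class contains WALNUTS--D \cite{WALNUTS}, with the criterion that bounds the range of the energy over each macro step. It also contains NUTS and the other variants of WALNUTS whenever a divergence threshold is enforced at every leapfrog step. Any stopping rule that preserves $\mu$ is allowed.

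We consider $M=\diag(m_0,m_1I_d)$ with $m_1\le m_0$. This includes the identity and the inverse covariance $\diag(\tau^{-2},e^{-\tau^2/2}I_d)$. After rescaling time, we may assume $m_0=1$ and $m_1\le1$. Write $\rho=(\rho_\omega,\rho_x)$, and let $\ell=|x\wedge\rho_x|$ be the angular momentum, that is, the area of the parallelogram spanned by $x$ and $\rho_x$.

\begin{lemma}\label{lem:step}
Leapfrog steps conserve $\ell$. If $\ell>0$ and a step of size $t$ from $(\omega,x,\rho)$ has $H_M\le E$ at both ends, then $|t|\le16\,m_1Ee^\omega/\ell$.
\end{lemma}

\begin{proof}
Assume $t\ne0$. Put $k=e^{-\omega}$, $k'=e^{-\omega'}$, $s=|t|\sqrt{k/m_1}$ and $s'=|t|\sqrt{k'/m_1}$. Then
\[
x'=\Big(1-\frac{s^2}2\Big)x+\frac t{m_1}\rho_x,\qquad
\rho_x'=-\frac{tk}2\Big(1+\frac{k'}k-\frac{s'^2}2\Big)x+\Big(1-\frac{s'^2}2\Big)\rho_x .
\]
The $2\times2$ coefficient matrix has determinant one, so $\ell$ is conserved.

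The energy bound gives $k|x|^2,\ k'|x'|^2\le2E$ and $|\rho_x|^2,\ |\rho_x'|^2\le2m_1E$. In particular, the number $A=2E\sqrt{m_1/k}/\ell$ is at least one. Taking the wedge product of both equations with $\rho_x$ yields
\[
\Big|1-\frac{s^2}2\Big|\le\frac{As}{s'},\qquad \frac s2\Big|1+\frac{k'}k-\frac{s'^2}2\Big|\le A .
\]
Suppose $s\ge8A$. The first inequality gives $s'\le4A/s\le\frac12$. The second then gives $7s/16\le A$, a contradiction. Hence $s<8A$, which is the claim.
\end{proof}

Let $\mu_0$ be $\mu$ conditioned on $\{\omega\le-\tau\}$. This is a warm start, since $\mu_0\le7\mu$.

\begin{theorem}\label{thm:lower}
Let $d\ge2$ and $\tau\ge1$. Start an energy-controlled leapfrog sampler with $M=\diag(m_0,m_1I_d)$, $m_1\le m_0$, from $\mu_0$. With probability at least $0.86$, every state that it produces at total cost at most
\[
\frac{e^{\tau/7}}{18\sqrt{100\,\tau^2d^2+\delta}}
\]
has $\omega\le0$. Any output within this budget is therefore at total variation distance more than $1/3$ from $\mu$.
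\end{theorem}

\begin{proof}
Put $\Lambda=100\tau^2d^2+\delta$, and let $N$ be the integer part of the budget. We may assume $N\ge1$.

Under $\mu\otimes\N(0,M)$, the mean of $H_M$ is $\tau^2d^2/8+d+1\le\tau^2d^2$. Also, $\ell/\sqrt{m_1e^\omega}\ge|G_1G_2-G_3G_4|$ for independent standard normal variables $G_i$. The variable $G_1G_2-G_3G_4$ has characteristic function $(1+s^2)^{-1}$, so its density is at most $\frac12$. Hence each of the events
\[
H_M>100N\tau^2d^2,\qquad \ell<\frac{\sqrt{m_1e^\omega}}{100N}
\]
has probability at most $1/(100N)$. By invariance, the law of the position at the start of every transition is at most $7\mu$. So, with probability at least $0.86$, neither event occurs at the start of any of the first $N$ transitions. We work on this event. Every leapfrog state within the budget then has energy at most $E=N\Lambda$.

We show by induction that each step within the budget changes $\omega$ by at most $1/N$. Let $\omega$ be the value before the step, and $\omega_*$ the value at the start of the current transition. By the induction hypothesis, $\omega\le1-\tau$ and $\omega-\omega_*\le1$. Lemma~\ref{lem:step} gives
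\[
|t|\le1600\,NE\,e^{\omega-\omega_*/2}\le4400\,NE\,e^{-\tau/2}.
\]
By the choice of $N$, it follows that $|t|\sqrt E\le4400\,N^{5/2}\Lambda^{3/2}e^{-\tau/2}\le1/(3N)$. The energy bound gives $|\rho_\omega|\le\sqrt{2E}$ and $|\partial_\omega U|\le\sqrt{2E}/\tau+E\le2E$. Therefore
\[
|\omega'-\omega|\le|t|\sqrt{2E}+t^2E\le1/N ,
\]
which completes the induction. Thus $\omega\le1-\tau\le0$ throughout, whereas $\mu(\omega\le0)=\frac12$.
\end{proof}

\begin{remark}
The bound describes growth in $\tau$ and is vacuous at the customary value $\tau=3$. We make no claim about mass matrices outside the stated family.
\end{remark}

\subsection{Anchored HMC Needs Polynomially Many Steps}

We now take the diagonal of $\nabla^2U$ as the local mass matrix. With $\varrho=e^{-\omega/2}|x|/\sqrt d$, the corresponding frame is
\[
B_\star=\diag\big(b,\ e^{\omega/2}I_d\big),\qquad b=\big(\tau^{-2}+\tfrac12d\varrho^2\big)^{-1/2}.
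\]

\begin{lemma}\label{lem:funnel}
Let $\kappa\ge4$, $n=n_0d$, and $B=\beta B_\star$ with $\beta=c/\kappa^2$ for a small absolute constant $c$. There is an admissible cutoff $\chi$, supported in $\{\varrho\le\kappa\}$, with $\mu(\chi<1)\le(C/\kappa)^d$. Moreover, every bounded $f$ satisfies
\begin{equation}\label{eq:wpi}
\Var_\mu(f)\le C\tau^2d\kappa^6\,\cK(f)+4\|f\|_\infty^2\,\mu(\chi<1).
\end{equation}
\end{lemma}

\begin{proof}
Let $\theta_0=(\omega_0,x_0)$ satisfy $1/\kappa\le\varrho_0\le\kappa$ and $|\omega_0|\le\kappa\tau\sqrt d$. Introduce coordinates $\zeta=(\zeta_\omega,\zeta_x)$ by $\omega=\omega_0+\zeta_\omega$ and $x=x_0+|x_0|\zeta_x$. Then
\[
\varrho^2=\varrho_0^2\,\Xi(\zeta),\qquad \Xi(\zeta)=e^{-\zeta_\omega}\big|x_0/|x_0|+\zeta_x\big|^2 .
\]
On $|\zeta|\le\frac12$, the functions $\Xi$ and $1/\Xi$, and the derivatives of $\Xi$ up to order six, are $O(1)$. For some $\gamma\in[0,1]$,
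\[
B(\theta_0)^{-1}B(\theta)=\diag\big((1-\gamma+\gamma\Xi)^{-1/2},\ e^{\zeta_\omega/2}I_d\big).
\]
So the $\zeta$-derivatives of this matrix of orders one to six are $O(1)$. Those of $U/d=V/d+\varrho_0^2\,\Xi/2$ are $O(\kappa+\varrho_0^2)$.

The coordinates $y$ of Definition~\ref{def:reg} are mapped to $\zeta$ by a linear map of norm at most $\beta\sqrt{2n_0}/\varrho_0$. Since $(\kappa+\varrho_0^2)/\varrho_0\le2\kappa^2$, the point $\theta_0$ is $n$-regular when $c$ is small.

Fix a smooth $\chi_0:\R\to[0,1]$ that equals one on $[-\frac12,\frac12]$ and vanishes outside $(-1,1)$. Put
\[
\chi=\big(1-\chi_0(\kappa\varrho/2)\big)\,\chi_0(\varrho/\kappa)\,\chi_0\big(\omega/(\kappa\tau\sqrt d)\big).
\]
This function is supported in the compact region just considered. As a function of $\log\varrho$ and $\omega$, it has gradient $O(1)$. Its $\zeta$-gradient at $\theta_0$ is therefore $O(1)$, so $|B^\top\nabla\chi|\le1$ when $c$ is small.

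The variable $d\varrho^2$ is chi-squared with $d$ degrees of freedom, and it stochastically dominates $\omega^2/\tau^2$. The Chernoff bound for either of its tails at level $sd$ is $(se^{1-s})^{d/2}$. Taking $s=4/\kappa^2$ and $s=\kappa^2/4$ gives $\mu(\chi<1)\le(C/\kappa)^d$.

In the coordinates $(\omega/\tau,e^{-\omega/2}x)$, the measure $\mu$ is standard Gaussian and the set $A=\{\varrho\le\kappa\}$ is convex. A standard Gaussian restricted to a convex set has Poincar\'e constant at most one \cite{BL}. Hence
\begin{align*}
\min_{s\in\R}\int_A(\varphi-s)^2\,d\mu
&\le\int_A\Big(\tau^2\big(\partial_\omega\varphi+\tfrac12x\cdot\nabla_x\varphi\big)^2+e^\omega|\nabla_x\varphi|^2\Big)\,d\mu\\
&\le\int_A(2+\tau^2d\varrho^2)\,|B_\star^\top\nabla\varphi|^2\,d\mu\ \lesssim\ \tau^2d\kappa^6\,\cD(\varphi).
\end{align*}
Apply this to the minimizer in \eqref{eq:K}, and let $f_A$ be the mean of $f$ on $A$. The triangle inequality gives $\int_A(f-f_A)^2\,d\mu\lesssim\tau^2d\kappa^6\,\cK(f)$. Since $|f-f_A|\le2\|f\|_\infty$ and $A^c\subset\{\chi<1\}$, we obtain \eqref{eq:wpi}.
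\end{proof}

\begin{theorem}\label{thm:upper}
Let $d\ge7$, $\tau\ge1$, $W\ge1$ and $0<\varepsilon\le\frac12$. There are parameters $h$ and $\lambda$ for which anchored HMC with frame $B_\star$, started from any law $\nu\le W\mu$, comes within total variation distance $\varepsilon$ of $\mu$ after an expected number of steps at most
\[
C\,\tau^2d^{5/4}\,\Big(\frac{\tau W}\varepsilon\Big)^{12/(d-6)}\log\frac W\varepsilon .
\]
If $d\ge6+\log(\tau W/\varepsilon)$, this is $O(\tau^2d^{5/4}\log(W/\varepsilon))$.
\end{theorem}

\begin{proof}
Take $n$, $\beta$ and $\chi$ from Lemma~\ref{lem:funnel}, and set $\lambda=\sigma n^{-1/4}$. The sampler with frame $B_\star$ and step size $\beta\lambda$ coincides with the sampler with frame $\beta B_\star$ and step size $\lambda$. By Theorem~\ref{thm:main} and \eqref{eq:wpi}, every bounded $f$ satisfies
\[
\Var_\mu(f)\le\Theta\big(\cE(f)+\eta\|f\|_\infty^2\big),\qquad \Theta=C_1\tau^2d\kappa^6,\quad \eta=(C_1/\kappa)^d ,
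\]
where $C_1\geq 1$ is absolute. Choose $\kappa=C_2(\tau W/\varepsilon)^{2/(d-6)}$. Since $d\le7(d-6)$, a large absolute $C_2$ ensures that $\Theta\eta W^2\le\varepsilon^2$.

Let $f_k=P^k(d\nu/d\mu)-1$. Then $f_k$ has mean zero and $\|f_k\|_\infty\le W$. Since $0\le P\le I$ as an operator,
\[
\|f_{k+1}\|^2\le\|f_k\|^2-\cE(f_k)\le(1-1/\Theta)\|f_k\|^2+\eta W^2 .
\]
Thus $\|f_k\|^2\le e^{-k/\Theta}W^2+\varepsilon^2\le2\varepsilon^2$ for $k=\lceil2\Theta\log(W/\varepsilon)\rceil$. The total variation distance is at most $\|f_k\|/2\le\varepsilon$. Each transition takes $O(d^{1/4})$ steps on average, which gives the stated bound.
\end{proof}

Taking $\nu=\mu_0$, $W=7$ and $\varepsilon=\frac13$ in Theorem~\ref{thm:upper}, and comparing with Theorem~\ref{thm:lower}, gives the separation stated in the abstract.

\section{Conclusion \& Outlook}\label{sec:conclusion}

A mass matrix can follow the local geometry within an orbit while the integrator stays explicit and the sampler stays exact. Where the geometry varies slowly in its own units, this adaptation retains the $d^{-1/4}$ step size of ordinary leapfrog HMC. On the funnel it removes an exponential cost that, with the usual mass matrices, step size adaptation and better stopping rules cannot remove. Three questions remain open.

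\begin{itemize}
\item \textbf{U-turn stopping.} An orbit of $\Phi_h$ carries strictly positive weights, given by $e^{-H}$ times the accumulated Jacobian. These are the natural inputs to NUTS-style state selection. We have no mixing bound for that combination.

\item \textbf{Many independent scales.} Definition~\ref{def:reg} uses operator norms, which suits models in which a few scale parameters govern many coordinates. With one scale per coordinate, as in the Stock--Watson model, the definition forces a frame that shrinks with $d$. A version in coordinatewise norms would be needed to retain the $d^{1/4}$ rate there.

\item \textbf{Choosing the frame.} Theorem~\ref{thm:rev} permits any fixed rule, including one built from gradient differences or learned during warmup. Corollary~\ref{cor:gap} suggests minimizing $C_B$ subject to regularity. How best to do so, and how the sampler compares with WALNUTS in practice, requires numerical study.
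\end{itemize}

\end{document}
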